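\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\allowdisplaybreaks

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\RCL}{\mathcal{R}_{\text{CL}}}
\newcommand{\CPF}{\calC_{\text{PF}}}
\newcommand{\CIF}{\calC_{\text{IF}}}
\newcommand{\CDF}{\calC_{\text{DF}}}
\newcommand{\Cco}{C_{\text{co}}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\er}{\textsf{e}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{When Does Independent Feedback Help in the Multiple-Access Channel?}
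\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiple-access channel (MAC) with independent feedback, the transmitters observe fresh copies of the channel output, either one shared copy or one each. Kosut, Effros, and Langberg gave a sufficient condition for such feedback to raise a transmitter's maximal rate above its perfect-feedback value $C$, and an exact condition for additive channels. This work treats general finite-alphabet MACs. Outside an exceptional class, in which $2^C$ must be an integer, the rate increases under either form of independent feedback if and only if $C$ is below the capacity with fully cooperating transmitters. For shared feedback, a single-letter criterion settles the exceptional class as well. The coding argument extends to two active transmitters: when the channel's output distributions have overlapping supports, every nonzero Cover-Leung rate pair below the full-cooperation sum-rate can be strictly improved. In particular, independent feedback has a larger sum-capacity than perfect feedback on the binary adder MAC with any erasure probability in $(0,1)$. A further example shows that the two forms of independent feedback can have different capacity regions.
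\end{abstract}

\section{Introduction}

Feedback can enlarge the capacity region of a multiple-access channel (MAC) because it lets each transmitter learn about the other's message \cite{gaarder,coverleung}. For this purpose the transmitters need not see the receiver's actual output. Kosut, Effros, and Langberg \cite{kel} compare the usual \emph{perfect feedback} with \emph{independent feedback}, in which the transmitters share a second, conditionally independent output of the same channel, and with \emph{doubly-independent feedback}, in which each transmitter has such an output of its own.

The main finding of \cite{kel} concerns the single-rate capacity, the largest rate of one transmitter when the other only helps. Perfect feedback never increases it, but independent feedback can. The sufficient condition in \cite[Theorem~5]{kel} comes from compress-forward relaying. It yields an exact answer for additive channels \cite[Theorem~6]{kel}, and its necessity in general is left open. This leads to the following question.

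\begin{question}\label{q:main}
For which MACs does independent feedback increase a single-rate capacity? Does the benefit persist when both transmitters have messages to send?
\end{question}

One obstruction is immediate: no sum-rate can exceed $\Cco$, the capacity with fully cooperating transmitters. We show that, for finite alphabets, this is usually the only obstruction.

Our main result (Theorem~\ref{thm:main}) applies to every MAC outside an \emph{exceptional} class, in which the channel acts noiselessly at each optimal input. It states that the single-rate capacity $C$ increases, in both independent feedback models, if and only if $C<\Cco$. A MAC is not exceptional if $2^C$ is not an integer, or if $C>0$ and all transition probabilities are positive. The theorem contains \cite[Theorem~5]{kel}, and it shows that the condition given there is not necessary even for binary channels. On exceptional channels the test $C<\Cco$ can give the wrong answer. For shared independent feedback we give (in Theorem~\ref{thm:general}) a single-letter test that is valid for every finite MAC. For doubly-independent feedback the exceptional class is not settled here.

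We also answer two further questions from \cite{kel}. When the channel's output distributions have overlapping supports, we show (in Theorem~\ref{thm:boundary}) that every nonzero point of the Cover-Leung (CL) region with sum-rate below $\Cco$ can be scaled up. On the binary adder MAC with erasures, this separates the sum-capacities of perfect and independent feedback. We then exhibit (in Theorem~\ref{thm:separation}) a MAC on which the two independent feedback models have different capacity regions.

The code behind Theorems~\ref{thm:boundary} and~\ref{thm:main} rests on the following observation. The helper and the receiver hear the sender equally well on average, but over $\ell$ channel uses the quality of their observations fluctuates by order $\sqrt{\ell}$ bits. With one bit, the helper can report that it was lucky. The sender then supplies just enough information for the helper to decode these $\ell$ inputs, and the two transmitters deliver what the receiver still lacks at rate $\Cco$. For large $\ell$, the saving outweighs the cost of the report.

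Both models are instances of generalized feedback \cite{carleial}, and several of our ingredients have precedents. Gaining an advantage over an equally good observer by publicly selecting blocks is Maurer's idea in key agreement \cite{maurer}, and relays that decode only in good conditions are familiar from fading channels \cite{ltw}. Disproportionate gains from a small amount of communication, including square-root gains, appear in the study of cooperation facilitators \cite{noorzad,everybit,kelrelay}. Sending data above capacity and then resolving the remaining uncertainty is a standard feedback technique, e.g., \cite{ooi}. The expression in Theorem~\ref{thm:general}, and the auxiliary variable in its converse, are those of El Gamal, Gohari, and Nair \cite[Remark~4]{egn} for the relay channel without feedback. The code for that theorem lets the sender help forward a description of the relay's observation, as in \cite{gabbai} and in the work on switched feedback \cite{switched}. We know of no earlier exact answer to the first part of Question~\ref{q:main} beyond additive channels.

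\section{Model}

\emph{Notation:} All alphabets are finite and $\log$ is to base $2$. We write $[1:n]=\{1,\ldots,n\}$, $X^i=(X_1,\ldots,X_i)$, and $X_i^n=(X_i,\ldots,X_n)$, and we ignore the rounding of lengths to integers. We use robust typicality and the covering, packing, and typicality lemmas of \cite[Chapters~2--3]{egk}.

A MAC is a conditional distribution $p(y|x_1,x_2)$. We call the distribution $W_{x_1,x_2}=p(\cdot|x_1,x_2)$ a \emph{row}. At each time the channel produces outputs $Y,Y',Y''$, which, given the current inputs and the past, are independent with law $W_{X_1,X_2}$. Transmitter $j$ has a uniform message $M_j\in[1:2^{nR_j}]$, and the two messages are independent. Each input is a function of the transmitter's message and its past feedback. The receiver estimates both messages from $Y^n$. As in \cite{kel}, there are four models.
\begin{itemize}
\item No feedback (NF): the transmitters observe nothing.
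\item Perfect feedback (PF): both observe $Y$.
\item Independent feedback (IF): both observe $Y'$.
\item Doubly-independent feedback (DF): transmitter 1 observes $Y''$ and transmitter 2 observes $Y'$.
\end{itemize}
The capacity region $\calC_{\text{XY}}$ of model XY is the closure of the set of rate pairs attainable with vanishing average error probability. It is convex by time-sharing. The single-rate capacity $C_{j,\text{XY}}$ is the largest $R_j$ in $\calC_{\text{XY}}$ when the other rate is zero. Throughout, $\{j,k\}=\{1,2\}$.

The CL region $\RCL$ consists of the nonnegative pairs satisfying
\begin{equation}\label{eq:CL}
R_1\le I(X_1;Y|U,X_2),\qquad R_2\le I(X_2;Y|U,X_1),\qquad R_1+R_2\le I(X_1,X_2;Y)
\end{equation}
for some $p(u)p(x_1|u)p(x_2|u)$. Define
\begin{equation}\label{eq:Cj}
C_j=\max_{p(x_j),\,x_k}I(X_j;Y|X_k=x_k),\qquad \Cco=\max_{p(x_1,x_2)}I(X_1,X_2;Y).
\end{equation}
We use three known facts. First, $\RCL\subset\CPF\cap\CIF\cap\CDF$ (\cite{coverleung} and \cite[Theorem~1]{kel}). Second, $C_{j,\text{NF}}=C_{j,\text{PF}}=C_j$ \cite[Proposition~4]{kel}. Third, by the cut-set bound \cite[Proposition~3]{kel}, each pair in $\CIF$ or $\CDF$ satisfies
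\begin{equation}\label{eq:cutset}
R_j\le I(X_j;Y,Y'|X_k)\quad(j=1,2),\qquad R_1+R_2\le I(X_1,X_2;Y)
\end{equation}
for some $p(x_1,x_2)$. In particular $R_1+R_2\le\Cco$.

\section{Independent feedback can exceed the Cover-Leung region}

\begin{definition}
A distribution $p(u)p(x_1|u)p(x_2|u)$ is \emph{noisy for transmitter $j$} if $I(X_j;Y'|U,X_k,Y)>0$.
\end{definition}

Given $(U,X_1,X_2,Y)$, the law of $Y'$ is the row in use. The mutual information above therefore vanishes exactly when $(U,X_k,Y)$ determines that row. Thus a distribution is noisy for transmitter $j$ if and only if, for some $(u,x_k)$ of positive probability, two letters in the support of $p(x_j|u)$ give \emph{distinct rows with intersecting supports}.

The next theorem says that such a transmitter can, for a small fraction of the time, act as though it had the full-cooperation rate to itself.

\begin{theorem}\label{thm:direction}
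Let $(R_1,R_2)$ satisfy \eqref{eq:CL} for a distribution that is noisy for transmitter 1. For every $r\in(0,\Cco)$ there is $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:direction}
(1-\lambda)(R_1,R_2)+\lambda(r,0)\in\CIF\cap\CDF.
\end{equation}
The same holds with the transmitters exchanged.
\end{theorem}

We prove the theorem in three stages. Fix the distribution and write $I_1=I(X_1;Y|U,X_2)$. Noisiness implies $I_1>0$.

\subsection{One flag bit gives an unbounded advantage}

\begin{lemma}\label{lem:prior}
Let $P_0\ne P_1$ be distributions on $\calY$ with intersecting supports. Let $X\sim\text{Ber}(\theta)$, and given $X$ let $Y,Y'$ be independent with law $P_X$. There is $\theta\in(0,1)$ for which
\[
\E\left[\log\frac{p(X|Y')}{p(X|Y)}\,\middle|\,Y'\right]
\]
is nonzero with positive probability.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:prior}.
\end{IEEEproof}

The choice of $\theta$ matters: for a binary symmetric channel, $\theta=1/2$ fails. We obtain the required prior, without changing the input distribution, by marking some of the channel uses.

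Choose $(u^\circ,x_2^\circ)$ of positive probability and two letters in the support of $p(x_1|u^\circ)$ whose rows at $x_2^\circ$ are distinct and have intersecting supports. Let $q$ be the distribution on these two letters given by Lemma~\ref{lem:prior}. Generate a mark $S\in\{0,1\}$ from $(U,X_1)$ by
\[
\Prob(S=1|U=u^\circ,X_1=x_1)=\gamma\,q(x_1)/p(x_1|u^\circ),
\]
with $S=0$ whenever $U\ne u^\circ$. Here $\gamma>0$ is small enough that these are probabilities. Put $Z=(U,X_2,S)$ and
\[
g(z,y')=\E\left[\log\frac{p(X_1|Z,Y')}{p(X_1|Z,Y)}\,\middle|\,Z=z,\,Y'=y'\right].
\]
Since $(Z,X_1,Y)$ and $(Z,X_1,Y')$ have the same law, $g(Z,Y')$ has mean zero. Given $Z=(u^\circ,x_2^\circ,1)$ we have $X_1\sim q$, so its variance $\sigma^2$ is positive.

Consider a \emph{group} of $\ell$ i.i.d.\ copies of these variables, written in boldface. Define
\[
\Sigma=\sum_{i=1}^\ell g(Z_i,Y_i'),\qquad T=1\{\Sigma>0\},\qquad
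G=\begin{cases}\bX_1,&T=1,\\ \er,&T=0,\end{cases}
\]
where $\er$ is a fixed symbol. We call $T$ the \emph{flag}. The advantage of transmitter 2 over the receiver in recovering $G$ is
\[
\Delta=H(G|\bZ,T,\bY)-H(G|\bZ,T,\bY').
\]

\begin{lemma}\label{lem:advantage}
$\Delta\to\infty$ as $\ell\to\infty$.
\end{lemma}

\begin{IEEEproof}
As $T$ is a function of $(\bZ,\bY')$,
\[
H(G|\bZ,T,\bY')=-\E[T\log p(\bX_1|\bZ,\bY')].
\]
For the receiver, $p(\mathbf{x}_1|\mathbf{z},\mathbf{y},T=1)\le p(\mathbf{x}_1|\mathbf{z},\mathbf{y})/\Prob(T=1|\mathbf{z},\mathbf{y})$, so
\[
H(G|\bZ,T,\bY)\ge-\E[T\log p(\bX_1|\bZ,\bY)]-H(T|\bZ,\bY).
\]
The last entropy is at most $1$. Subtracting, and then conditioning on $(\bZ,\bY')$, gives
\[
\Delta+1\ge\E\left[T\sum_{i=1}^\ell\log\frac{p(X_{1i}|Z_i,Y_i')}{p(X_{1i}|Z_i,Y_i)}\right]
=\E[T\Sigma]\ge\sigma\sqrt{\ell}\;\Prob(\Sigma>\sigma\sqrt{\ell}).
\]
By the central limit theorem, the probability on the right has a positive limit.
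\end{IEEEproof}

\subsection{An inner code for transmitter 1}

Consider the following auxiliary problem, in which only transmitter 1 has a message. The pairs $(U_i,X_{2i})$ are i.i.d.\ with law $p(u)p(x_2|u)$ and are independent of the message. All three terminals know $U^n$. Transmitter 2 and the receiver also know $X_2^n$, and they observe $Y'$ and $Y$, respectively. Two noiseless links may be used between channel uses. The \emph{flag link} goes from transmitter 2 to both other terminals. The \emph{joint link} carries to the receiver any string known to both transmitters.

\begin{lemma}\label{lem:inner}
For every $\kappa>0$ there is $\delta>0$ with the following property. For every $R<I_1+\delta$, the auxiliary problem has random codes of rate $R$ and lengths $n\to\infty$ that use at most $n\kappa\delta$ bits on the flag link and at most $n\delta$ bits on the joint link. For each message, averaged over the code, the error probability tends to zero and the tuples $(U_i,X_{1i},X_{2i},Y_i,Y_i',Y_i'')$ are i.i.d.\ with the fixed input distribution.
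\end{lemma}

\begin{IEEEproof}
Choose $\ell$ so that $\Delta\ge1/\kappa$, and put $H_0=H(\bS,\bX_1|\bU)$. Fix a small $\eps>0$. We use two standard tools.

To \emph{announce} a string, transmitter 1 sends it on new channel uses with a fresh random codebook of rate $I_1-\eps$, drawn from $\prod_i p(x_1|u_i)$. Transmitter 2 and the receiver both know $(U,X_2)$ on these uses, so both decode with vanishing error probability.

A \emph{hash} of a sequence is a uniformly random bin index, drawn independently each time. If $(A_i,B_i)$ are i.i.d., then $A^N$ can be recovered with vanishing error probability from $B^N$ and hashes of total length $N(H(A|B)+\eps)$ \cite{sw}.

There are $2^{N(H_0-\eps)}$ messages. Each is assigned an independent word of $N\ell$ pairs $(s,x_1)$, drawn from $\prod_i p(s,x_1|u_i)$ and viewed as $N$ groups. The code runs as follows.
\begin{enumerate}
\item Transmitter 1 sends the $x_1$-part of its word in $N\ell$ channel uses. Averaged over the code, this produces $N$ i.i.d.\ groups.
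\item It announces a hash of $\bS^N$ of length $N(H(\bS|\bU,\bX_2,\bY)+\eps)$. Transmitter 2 and the receiver recover $\bS^N$, and so know $\bZ^N$.
\item Transmitter 2 computes the flags $T^N$ and sends them on the flag link. Transmitter 1 now knows $G^N$.
\item Transmitter 1 announces a hash of $G^N$ of length $N(H(G|\bZ,T,\bY')+\eps)$. Transmitter 2 recovers $G^N$.
\item A second hash of $G^N$, of length $N\Delta$, is sent on the joint link. The two hashes have total length $N(H(G|\bZ,T,\bY)+\eps)$, so the receiver recovers $G^N$.
\item Transmitter 1 announces a hash of $\bX_1^N$ of length $N(H(\bX_1|\bZ,T,G,\bY)+\eps)$. The receiver recovers $\bX_1^N$.
\end{enumerate}
The receiver now knows the whole word. With probability tending to one, this word has conditional probability at most $2^{-N(H_0-\eps/2)}$ given $\bU^N$. In that case another message shares it with probability at most $2^{-N\eps/2}$. Hence the error probability vanishes. Each codebook is independent of the index it carries, of the sequence $X_2^n$ given $U^n$, and of all earlier transmissions. This gives the i.i.d.\ property.

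It remains to count channel uses. Since $G$ is a function of $(\bX_1,T)$, the three announced entropies sum to
\begin{align*}
H(\bS|\bU,\bX_2,\bY)+H(\bX_1|\bZ,T,\bY)-\Delta
&\le H(\bS,\bX_1|\bU,\bX_2,\bY)-\Delta\\
&=H_0-\ell I_1-\Delta.
\end{align*}
The equality holds because $(S,X_1)$ is independent of $X_2$ given $U$, and $I(S,X_1;Y|U,X_2)=I_1$. In particular $H_0-\Delta\ge\ell I_1>0$. Padding the last announcement if necessary, we have
\[
\frac nN=\ell+\frac{H_0-\ell I_1-\Delta+3\eps}{I_1-\eps},
\]
which decreases to $(H_0-\Delta)/I_1$ as $\eps\to0$. Set $\delta=\Delta I_1/(H_0-\Delta)$. The rate $N(H_0-\eps)/n$ then tends to $I_1+\delta$ as $\eps\to0$. The joint link carries $N\Delta\le n\delta$ bits, and the flag link carries $N\le n\delta/\Delta\le n\kappa\delta$ bits.
\end{IEEEproof}

\subsection{Adding the second message}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:direction}]
If $C_2=0$, the rows do not depend on $x_2$. Then $\Cco=C_1$, and \eqref{eq:direction} follows by time-sharing. So assume $C_2>0$, define $\kappa>0$ by
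\[
\frac1r=\frac1{\Cco}+\frac{\kappa}{C_2},
\]
and take $\delta$ from Lemma~\ref{lem:inner}.

We first attain $(R_1+\delta,R_2)$ with the two links available, using block-Markov coding and backward decoding \cite{coverleung,wvdm}. Since $I(X_1,X_2;Y)=I(X_2;Y|U)+I(U;Y)+I_1$, the inequalities \eqref{eq:CL} allow a split $R_2=r_a+r_c+r_d$ into nonnegative parts with
\[
r_a\le I(X_2;Y|U),\qquad r_c\le I(U;Y),\qquad r_d\le I_1-R_1.
\]
Multiply all message rates by $1-\eps$. Each rate decoded below is then either zero or strictly less than the bound it needs.

Use $B$ blocks of length $n$ with independent codebooks. The messages of block $b$ are $m_{1,b}$ and $m_{2,b}=(a_b,c_b,d_b)$, split as above, with $m_{2,0}$ and $m_{2,B}$ fixed in advance. Draw words $u^n(c)$ from $\prod_i p(u_i)$, and words $x_2^n(m_2|c)$ from $\prod_i p(x_{2i}|u_i(c))$. In block $b$, both transmitters set $U^n=u^n(c_{b-1})$. Transmitter 2 sends $x_2^n(m_{2,b}|c_{b-1})$, and transmitter 1 sends $(m_{1,b},d_{b-1})$ with the inner code. Its rate is $(1-\eps)(R_1+\delta+r_d)<I_1+\delta$.

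To bound the probability of a first error, we may analyze each decoder in the system where all earlier decisions are replaced by the true values. There, $(U^n,X_2^n)$ is i.i.d.\ and independent of the messages, so Lemma~\ref{lem:inner} applies and the letters of each block are i.i.d.

At the end of block $b$, transmitter 1 decodes $m_{2,b}$ by joint typicality with $U^n$, its inputs, and its feedback. In both IF and DF this succeeds by the packing lemma, because $R_2\le I(X_2;Y|U,X_1)$. The receiver starts from block $B$ and works backward. Knowing $(c_b,d_b)$, it decodes $c_{b-1}$ and then $a_b$ from the outputs of block $b$, treating $X_1$ as noise. These steps succeed by the packing lemma and the bounds on $r_c$ and $r_a$. It now knows $(U^n,X_2^n)$ and runs the inner decoder to obtain $(m_{1,b},d_{b-1})$. The delay is harmless, since the receiver never transmits.

We now replace the links by extra channel uses, during which the code above is paused. For the flag link, transmitter 1 holds a letter attaining $C_2$ and transmitter 2 uses a point-to-point code. Transmitter 1 and the receiver see the same marginal channel, so both can decode at any rate below $C_2$. For the joint link, the transmitters use a point-to-point code with input $(X_1,X_2)$ at any rate below $\Cco$. Both codes can have vanishing maximal error probability. The extra time per block is thus arbitrarily close to $n(\kappa\delta/C_2+\delta/\Cco)=n\delta/r$.

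Let $n\to\infty$, fix good realizations of the random codes, and then let $B\to\infty$ and $\eps\to0$. We obtain
\[
\frac{(R_1+\delta,\,R_2)}{1+\delta/r}\in\CIF\cap\CDF,
\]
which is \eqref{eq:direction} with $\lambda=\delta/(r+\delta)$.
\end{IEEEproof}

\subsection{Overlapping channels}

Call a MAC \emph{overlapping} if any two of its rows have intersecting supports. Examples are all MACs with positive transition probabilities, and all MACs followed by an erasure of positive probability.

\begin{theorem}\label{thm:boundary}
Consider an overlapping MAC, a model $\text{XY}\in\{\text{IF},\text{DF}\}$, and a nonzero $(R_1,R_2)\in\RCL$. Then $(1+\eps)(R_1,R_2)\in\calC_{\text{XY}}$ for some $\eps>0$ if and only if $R_1+R_2<\Cco$.
\end{theorem}

\begin{IEEEproof}
Necessity follows from \eqref{eq:cutset}. For sufficiency, take $r\in(R_1+R_2,\Cco)$ and a distribution for which \eqref{eq:CL} holds. If $R_j>0$, then $I(X_j;Y|U,X_k)>0$, so two distinct rows occur for some $(u,x_k)$. Their supports intersect, so the distribution is noisy for transmitter $j$. Apply Theorem~\ref{thm:direction} for each such $j$. By convexity $\lambda$ may be decreased, so a common value can be used. Averaging the resulting points with weights $R_j/(R_1+R_2)$ gives
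\[
\left(1-\lambda+\frac{\lambda r}{R_1+R_2}\right)(R_1,R_2)\in\calC_{\text{XY}},
\]
and the factor exceeds $1$.
\end{IEEEproof}

No channel with provably different sum-capacities under perfect and independent feedback was found in \cite{kel}. The first example of that paper is in fact such a channel.

\begin{example}[Binary adder MAC with erasures]
Let $X_1,X_2\in\{0,1\}$. The output is $\er$ with probability $p\in(0,1)$, and is the integer sum $X_1+X_2$ otherwise. This MAC is overlapping, and $\Cco=(1-p)\log3$.

Here $\CPF=\RCL$, as stated in \cite[Example~1]{kel}. Indeed, Willems \cite{willems} proved this equality whenever $X_1$ is a function of $(X_2,Y)$, which covers $p=0$. Erasures multiply $\RCL$ by $1-p$. Given a PF code for the channel with erasures, fix a typical erasure pattern with small conditional error probability and delete the erased positions. What remains is a PF code of length $n(1-p)+o(n)$ for the channel without erasures, which gives the converse.

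No point of $\RCL$ has sum-rate $\Cco$. For that would require $X_1+X_2$ to be uniform, so that the variables $\beta_j=\E[(-1)^{X_j}|U]$ satisfy $\E[\beta_1\beta_2]=1/3$. Pinsker's inequality would then give
\[
\frac{R_1+R_2}{1-p}\le H(X_1|U)+H(X_2|U)\le2-\frac{\E[\beta_1^2+\beta_2^2]}{2\ln2}\le2-\frac1{3\ln2}<\log3.
\]
By Theorem~\ref{thm:boundary}, every nonzero point of $\CPF$ can be scaled up within both $\CIF$ and $\CDF$. In particular, both independent feedback models have a strictly larger sum-capacity than perfect feedback.
\end{example}

\section{When independent feedback increases a single-rate capacity}

\begin{definition}
A MAC is \emph{exceptional for transmitter $j$} if $I(X_j;Y'|Y,X_k=x_k^*)=0$ for every pair $p^*(x_j),x_k^*$ attaining $C_j$ in \eqref{eq:Cj}.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose a MAC is not exceptional for transmitter $j$. Let $Q^*$ be the output distribution of any pair attaining $C_j$. The following are equivalent:
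\begin{enumerate}
\item $C_{j,\text{IF}}>C_{j,\text{PF}}$;
\item $C_{j,\text{DF}}>C_{j,\text{PF}}$;
\item $\Cco>C_j$;
\item $D(W_{x_1,x_2}\|Q^*)>C_j$ for some $(x_1,x_2)$.
\end{enumerate}
The hypothesis holds whenever $2^{C_j}$ is not an integer, and whenever the MAC is overlapping and $C_j>0$.
\end{theorem}

\begin{IEEEproof}
Let $j=1$. By \eqref{eq:cutset}, each of 1) and 2) implies 3). Now assume 3). Take $U$ constant, $X_1\sim p^*$, and $X_2=x_2^*$, for an optimal pair with $I(X_1;Y'|Y,X_2=x_2^*)>0$. This distribution is noisy for transmitter 1, and $(C_1,0)$ satisfies \eqref{eq:CL}. Theorem~\ref{thm:direction} with $r\in(C_1,\Cco)$ gives 1) and 2).

An input distribution of a point-to-point channel attains capacity if and only if no row has divergence from the output distribution greater than the mutual information \cite[Theorem~4.5.1]{gallager}. Applied to the channel with input $(X_1,X_2)$, this shows that 3) and 4) are equivalent.

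Finally, suppose the MAC is exceptional. The rows used by an optimal pair are then pairwise equal or disjointly supported. If $m$ of them are distinct, they form a noiseless channel with $m$ inputs, and optimality forces $C_1=\log m$. For an overlapping MAC we must have $m=1$, so $C_1=0$.
\end{IEEEproof}

If $|\calX_j|=2$, the only exceptional values are $C_j\in\{0,1\}$, and there \eqref{eq:cutset} rules out any increase. So a binary-input transmitter gains, in either model, if and only if $0<C_j<\min\{1,\Cco\}$.

To compare Theorem~\ref{thm:main} with \cite[Theorem~5]{kel}, let $j=1$. The condition there asks for an optimal pair $p^*,x_2^*$ and a letter $\bar x_2$ such that
\begin{equation}\label{eq:old}
I(X_1;Y|X_2=\bar x_2)+\eta\,D(p_{Y|X_2=\bar x_2}\|Q^*)>C_1,\qquad
\eta=\frac{I(X_1;Y'|Y,X_2=x_2^*)}{H(Y'|Y,X_2=x_2^*)},
\end{equation}
where $X_1\sim p^*$. The first term is at most $C_1$, so \eqref{eq:old} requires $\eta>0$, and the MAC is then not exceptional. Also $\eta\le1$, and with $\eta$ replaced by $1$ the left side equals $\sum_{x_1}p^*(x_1)D(W_{x_1,\bar x_2}\|Q^*)$. Thus \eqref{eq:old} implies 4). The exact condition removes the discount $\eta$ and replaces the average over $x_1$ by a maximum.

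\begin{example}[The earlier condition is not necessary]
Let all alphabets be binary. When $X_2=0$, the channel from $X_1$ to $Y$ is binary symmetric with crossover probability $p\in(0,1/2)$. When $X_2=1$, $Y\sim\text{Ber}(q)$ regardless of $X_1$. Writing $h$ for binary entropy, $C_1=1-h(p)$ and $Q^*$ is uniform. By Theorem~\ref{thm:main}, transmitter 1 gains, in either model, if and only if $h(q)<h(p)$. Condition \eqref{eq:old}, however, fails for all $p$ and $q$. For $\bar x_2=0$ its left side equals $C_1$. For $\bar x_2=1$ it is at most $\eta=1-h(p)/H(Y'|Y,X_2=0)\le C_1$.
\end{example}

\section{Exceptional channels}

For exceptional channels the answer depends on a quantitative tradeoff. We state it for transmitter 1. For a distribution
\begin{equation}\label{eq:joint}
p(x_1,x_2)\,W_{x_1,x_2}(y)\,W_{x_1,x_2}(y')\,p(v|x_1,x_2,y'),
\end{equation}
define, following \cite{egn},
\begin{align*}
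J_1&=I(X_1;Y|X_2)+I(X_1;Y|V,X_2)-I(X_1;Y'|V,X_2),\\
J_2&=I(X_1,X_2;Y)-I(V;Y'|X_1,X_2).
\end{align*}
Let $\bar C_1$ be the maximum of $\min\{J_1,J_2\}$ over \eqref{eq:joint}, where $V$ takes at most $|\calX_1||\calX_2||\calY|+1$ values. A constant $V$ shows that $\bar C_1\ge C_1$.

\begin{theorem}\label{thm:general}
For every MAC, $C_{1,\text{DF}}\le C_{1,\text{IF}}\le\bar C_1$. If $C_1>0$, then for every distribution \eqref{eq:joint},
\begin{equation}\label{eq:lower}
C_{1,\text{IF}}\ge C_1+\frac{C_1}{C_1+\rho}\bigl(\min\{J_1,J_2\}-C_1\bigr),\qquad\rho=I(V;X_1|X_2,Y').
\end{equation}
Consequently, for every MAC, $C_{1,\text{IF}}>C_{1,\text{PF}}$ if and only if $\bar C_1>C_1$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

The next lemma helps to bound $J_1$ on erasure channels.

\begin{lemma}\label{lem:erasure}
Let $A$ take values in $[1:q]^\ell$, and let $E$ and $E'$ each be uniform on $\{0,1\}^\ell$. Obtain $\hat A$ and $\hat A'$ from $A$ by erasing the coordinates at which $E$ and $E'$, respectively, equal $1$. If $E$ is independent of $(A,V,E')$, then
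\[
I(A;\hat A|V)-I(A;\hat A'|V)\le\sqrt{0.4\,q\,\ell\,I(A,V;E')}.
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:erasure}.
\end{IEEEproof}

The following example shows that the hypothesis of Theorem~\ref{thm:main} cannot be dropped, and that the cut-set bound does not decide the exceptional case.

\begin{example}[An exceptional family]
Let $\calX_1=\{1,2,3\}$, $\calX_2=\{0,1\}$, $\calY=\{1,2,3,4,\er\}$, and $0<t<1/4$. When $X_2=1$, the output is $X_1$ or $\er$ with equal probability. When $X_2=0$, the input $X_1=1$ gives $\er$, and the other two inputs give the distribution $(t,t,t,1-3t)$ on $\{1,2,3,4\}$.

The letter $X_2=0$ provides one noiseless bit, while $X_2=1$ provides $\frac12\log3<1$ bits. So $C_1=1$ and the MAC is exceptional for transmitter 1. For every $x_1$,
\[
D(W_{x_1,0}\|Q^*)=1,\qquad D(W_{x_1,1}\|Q^*)=d:=\tfrac12\log(1/t)>1.
\]
Write $\alpha=\Prob(X_2=1)$. Let $X_1$ be uniform when $X_2=1$ and optimal when $X_2=0$. From the identity $I(X_1,X_2;Y)=\E[D(W_{X_1,X_2}\|Q^*)]-D(p_Y\|Q^*)$ we get
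\[
I(X_1,X_2;Y)=1+\alpha(d-1)-O(\alpha^2),\qquad I(X_1;Y,Y'|X_2)=1+\alpha\left(\tfrac34\log3-1\right).
\]
Both exceed $1$ for small $\alpha>0$. Hence $\Cco$ and the cut-set bound exceed $C_1$ for every $t$.

If $t<1/16$, take $V=Y'$ when $X_2=1$, and $V$ constant otherwise. Then $J_1=I(X_1;Y,Y'|X_2)$ and $J_2=1+\alpha(d-2)-O(\alpha^2)$ with $d>2$. Therefore $C_{1,\text{IF}}>1$.

If $t=0.24$, there is no gain. Consider any distribution \eqref{eq:joint}, and let $s=I(V;Y'|X_1,X_2=1)$. Given $X_2=0$, both outputs reveal the bit $1\{X_1=1\}$, and $Y$ depends on $(X_1,V)$ only through that bit. Hence $I(X_1;Y|V,X_2=0)\le I(X_1;Y'|V,X_2=0)$. With Lemma~\ref{lem:erasure} applied conditionally on $X_2=1$, and the identity above, we obtain
\[
J_1\le1-\alpha+\alpha\left(\tfrac12\log3+\sqrt{1.2\,s}\right),\qquad J_2\le1-\alpha+\alpha(d-s).
\]
Here $d<1.03$, so $s\ge0.03$ gives $J_2\le1$. If $s<0.03$, then $\frac12\log3+\sqrt{1.2\,s}<0.80+0.19$, so $J_1\le1$. Thus $C_{1,\text{IF}}=C_{1,\text{DF}}=1$.
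\end{example}

\section{The two independent feedback models can differ}

On non-exceptional channels, IF and DF agree on whether a single-rate capacity increases. They need not agree on the size of the increase.

Let $X_1=(A,L)$, where $A\in\{0,1\}^\ell$ and $L\in[1:4^\ell]$, and let $X_2\in[1:4^\ell]$. The output is $Y=(\hat A,F)$. Here $\hat A$ is $A$ with each bit erased independently with probability $1/2$, while $F=L$ if $L=X_2$ and $F=\er$ otherwise. The second component has a large capacity only for information that both transmitters already know.

\begin{theorem}\label{thm:separation}
For this MAC, $C_{1,\text{IF}}\ge3\ell/4$ and $C_{1,\text{DF}}\le\ell/2+\sqrt\ell+1$. In particular, $\CIF\ne\CDF$ for $\ell\ge25$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:separation}.
\end{IEEEproof}

\section{Conclusions and open problems}

Theorem~\ref{thm:general} decides, for every finite MAC, whether shared independent feedback increases a single-rate capacity. For non-exceptional channels, Theorem~\ref{thm:main} reduces the answer to a comparison of two point-to-point capacities, and it covers doubly-independent feedback too.

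One case of the first part of Question~\ref{q:main} remains open. For the DF model on exceptional channels, $\bar C_1>C_1$ is necessary for a gain, but we do not know whether it is sufficient. The code for \eqref{eq:lower} needs transmitter 1 to see the feedback of transmitter 2, and Theorem~\ref{thm:separation} shows that \eqref{eq:lower} itself can fail under DF.

The gains in Theorems~\ref{thm:boundary} and~\ref{thm:main} come from long groups and may be small. It would be interesting to determine their size, starting with the sum-capacity of the adder MAC with erasures. We have also shown that $C_{j,\text{DF}}\le C_{j,\text{IF}}$, but not whether $\CDF\subset\CIF$ always holds.

\appendices

\section{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

We use natural logarithms here. Let $g_\theta(y)$ be the conditional expectation in the lemma at $Y'=y$.

Suppose first that some $y$ lies in the support of $P_x$ but not in that of $P_{1-x}$. For any $\theta\in(0,1)$ we have $p(x|y)=1$, so $g_\theta(y)=\E[-\ln p(x|Y)\,|\,X=x]$. This is positive because the supports intersect.

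Now suppose the supports are equal, and restrict $y$ to the common support. Put $Q_\theta=(1-\theta)P_0+\theta P_1$ and $\Lambda(y)=P_1(y)/P_0(y)$. By Bayes' rule,
\begin{align*}
Q_\theta(y)g_\theta(y)={}&(1-\theta)P_0(y)\left[\ln\frac{P_0(y)}{Q_\theta(y)}-D(P_0\|Q_\theta)\right]\\
&+\theta P_1(y)\left[\ln\frac{P_1(y)}{Q_\theta(y)}-D(P_1\|Q_\theta)\right].
\end{align*}
The right side is smooth on $[0,1]$. Assume that it vanishes for all $y$ and all $\theta\in(0,1)$. Its derivative at $\theta=0$ is $P_0(y)-P_1(y)+P_1(y)[\ln\Lambda(y)-D(P_1\|P_0)]$, so
\[
1/\Lambda(y)+\ln\Lambda(y)=1+D(P_1\|P_0).
\]
By symmetry, the derivative at $\theta=1$ gives
\[
\Lambda(y)-\ln\Lambda(y)=1+D(P_0\|P_1).
\]
Subtracting shows that $\Lambda(y)-1/\Lambda(y)-2\ln\Lambda(y)$ does not depend on $y$. The function $z-1/z-2\ln z$ has derivative $(1-1/z)^2$ and is strictly increasing on $(0,\infty)$. So $\Lambda$ is constant and $P_0=P_1$, a contradiction.

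\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

In bounding the rate of transmitter 1, we may fix $M_2$ at a value that does not increase the error probability. Write $M=M_1$.

\emph{Comparison of the models:} Under IF, transmitter 1 sees the feedback of transmitter 2, and so knows both inputs. It can therefore simulate $Y''$ with private randomness and run any DF code. Fixing a best value of this randomness gives $C_{1,\text{DF}}\le C_{1,\text{IF}}$.

\emph{Converse:} We follow \cite{egn}, checking that the argument survives feedback to transmitter 1. In an IF code, $X_{1i}$ is a function of $(M,Y'^{i-1})$ and $X_{2i}$ is a function of $Y'^{i-1}$. The outputs $Y_i$ are never fed back. Given $(M,Y'^n)$, they are therefore independent with laws $W_{X_{1i},X_{2i}}$.

Let $V_i=(Y'^{i-1},Y_{i+1}^n)$. By the preceding observation, $(X_{1i},X_{2i},Y_i,Y_i',V_i)$ has a law of the form \eqref{eq:joint}. Also $X_{2i}$ is a function of $V_i$, and $X_{1i}$ is a function of $(M,V_i)$. Telescoping gives
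\begin{align*}
I(M;Y^n)-I(M;Y'^n)&=\sum_i\bigl[I(M;Y_i|V_i)-I(M;Y_i'|V_i)\bigr]\\
&\le\sum_i\bigl[I(X_{1i};Y_i|V_i,X_{2i})-I(X_{1i};Y_i'|V_i,X_{2i})\bigr].
\end{align*}
Since $H(Y_i'|M,Y'^{i-1})=H(Y_i'|X_{1i},X_{2i})$, we also have
\begin{align*}
I(M;Y'^n)&=\sum_i\bigl[H(Y_i'|Y'^{i-1})-H(Y_i'|X_{1i},X_{2i})\bigr]\le\sum_iI(X_{1i};Y_i|X_{2i}),\\
I(Y'^n;Y^n|M)&=\sum_i\bigl[H(Y_i'|X_{1i},X_{2i})-H(Y_i'|M,Y'^{i-1},Y^n)\bigr]\ge\sum_iI(V_i;Y_i'|X_{1i},X_{2i}).
\end{align*}
Finally,
\[
I(M;Y^n)+I(Y'^n;Y^n|M)=I(M,Y'^n;Y^n)\le\sum_iI(X_{1i},X_{2i};Y_i).
\]
Let $\tau$ be an independent uniform time in $[1:n]$. Take $X_1,X_2,Y,Y'$ at time $\tau$, and let $V=(V_\tau,\tau)$. As $I(X_1;Y|X_2)$ and $I(X_1,X_2;Y)$ are concave in $p(x_1,x_2)$, the displays above yield
\begin{equation}\label{eq:conv}
\frac1nI(M;Y^n)\le\min\{J_1,J_2\},\qquad I(V;Y'|X_1,X_2)\le\frac1nI(Y'^n;Y^n|M).
\end{equation}
By the support lemma \cite[Appendix~C]{egk}, $|\calX_1||\calX_2||\calY|+1$ values of $V$ suffice to preserve $p(x_1,x_2,y')$, $H(Y'|V,X_1,X_2)$, and $I(X_1;Y|V,X_2)-I(X_1;Y'|V,X_2)$. These determine $J_1$ and $J_2$. Fano's inequality now gives $C_{1,\text{IF}}\le\bar C_1$.

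\emph{Codebook generation:} To prove \eqref{eq:lower}, we may assume $J:=\min\{J_1,J_2\}>C_1>0$. Expanding $I(X_1;V,Y'|X_2)$ in two ways, and using the Markov chain $V\to(X_1,X_2)\to Y$, gives
\begin{align}
J_1+\rho&=I(X_1;V,Y|X_2),\label{eq:id1}\\
J_2+\rho+I(V;Y'|X_2)-I(X_2;Y)&=I(X_1;Y|X_2)+I(V;X_1|X_2)\nonumber\\
&=I(V;Y|X_2)+I(X_1;V,Y|X_2).\label{eq:id2}
\end{align}
For small $\eps>0$, set
\begin{align*}
R&=J+\rho-\eps,& R_v&=I(V;X_1,Y'|X_2)+\eps,\\
R_a&=\rho+2\eps,& R_c&=\max\{0,I(X_2;Y)-\eps\}.
\end{align*}
Independently for each of $B$ blocks, draw words $x_2^n(c)$, $c\in[1:2^{nR_c}]$, from $p(x_2)$. Conditionally on each of them, independently draw $2^{nR}$ words $x_1^n(m|c)$ from $p(x_1|x_2)$ and $2^{nR_v}$ words $v^n(s|c)$ from $p(v|x_2)$. Give each index $s$ independent uniform labels $a(s)\in[1:2^{nR_a}]$ and $c(s)\in[1:2^{nR_c}]$.

\emph{Encoding:} Before block $b$, both transmitters know $c_{b-1}$, with $c_0=1$. They send $x_1^n(m_b|c_{b-1})$ and $x_2^n(c_{b-1})$. Transmitter 1 picks the first index $s_b$ for which $v^n(s_b|c_{b-1})$ is jointly typical with the inputs and the feedback. On extra channel uses, with $X_2=x_2^*$, it sends $a(s_b)$ to both other terminals at rate $C_1-\eps$. Transmitter 2 looks for the unique index with this label whose word is jointly typical with $(x_2^n,y'^n)$. Both transmitters then set $c_b=c(s_b)$. The last block carries no new message.

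\emph{Decoding:} The receiver decodes each $c_{b-1}$ from block $b$, which is possible by the choice of $R_c$. For $b<B$, it then looks for the unique $m$ such that $(x_1^n(m|c_{b-1}),v^n(s|c_{b-1}),x_2^n,y^n)$ is typical for some $s$ with labels $a(s_b)$ and $c_b$.

\emph{Probability of error analysis:} Take the typicality parameters small compared with $\eps$, and smaller for encoding than for decoding. The index $s_b$ exists with high probability by the covering lemma. Given the inputs, $Y^n$ is independent of the feedback and of the chosen word. So the true tuple is typical with high probability, by the conditional typicality lemma.

The choice of $s_b$ ignores the labels. Given all the sequences of the block, an index $s\ne s_b$ therefore matches the first label with probability $2^{-nR_a}$, and both labels with probability $2^{-n(R_a+R_c)}$. After extracting this factor, we may take a union bound over all fixed $s$. For fixed $s$, the word $v^n(s|c_{b-1})$ is independent of the $x_1$-words and the outputs, given $x_2^n$. By the joint typicality lemma, the three remaining errors have vanishing probability under the following conditions.
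\begin{itemize}
\item Transmitter 2 finds a wrong index: $R_v-R_a<I(V;Y'|X_2)$.
\item The receiver accepts a wrong $m$ with $s=s_b$: $R<I(X_1;V,Y|X_2)$.
\item The receiver accepts a wrong $m$ with $s\ne s_b$: $R+R_v-R_a-R_c<I(V;Y|X_2)+I(X_1;V,Y|X_2)$.
\end{itemize}
The first holds because $R_v-R_a=I(V;Y'|X_2)-\eps$. The other two follow from \eqref{eq:id1} and \eqref{eq:id2}.

Letting $n\to\infty$, $B\to\infty$, and $\eps\to0$ gives the rate $(J+\rho)/(1+\rho/C_1)$, which is the right side of \eqref{eq:lower}.

The last claim of the theorem now follows when $C_1>0$. If $C_1=0$, the rows do not depend on $x_1$. Then $J_1\le0$ always, so $C_{1,\text{IF}}=\bar C_1=0$.

\section{Proof of Lemma~\ref{lem:erasure}}\label{app:erasure}

First let $\ell=1$. Put $\xi=-\log p(A|V)$ and $\pi=\Prob(E'=1|A,V)$. Entropy is at most cross-entropy, so $H(A|V,E'=1)\le\E[\xi|E'=1]$. Hence
\[
I(A;\hat A|V)-I(A;\hat A'|V)=\tfrac12H(A|V,E'=1)-\tfrac12H(A|V)\le\E\left[(\pi-\tfrac12)\xi\right].
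\]
Pinsker's inequality gives $\E[(\pi-\frac12)^2]\le\frac{\ln2}2I(A,V;E')$. Also
\[
\E[\xi^2]\le q\max_{0<z\le1}z(\log z)^2=\frac{4q}{(e\ln2)^2}.
\]
The claim follows from the Cauchy--Schwarz inequality, since $2/(e^2\ln2)<0.4$.

For general $\ell$, let $V_i=(V,\hat A'^{i-1},\hat A_{i+1}^\ell)$. The bit $E_i$ is independent of $(A,V_i,E_i')$. Telescoping and the case $\ell=1$ give
\begin{align*}
I(A;\hat A|V)-I(A;\hat A'|V)&\le\sum_i\bigl[I(A_i;\hat A_i|V_i)-I(A_i;\hat A_i'|V_i)\bigr]\\
&\le\sum_i\sqrt{0.4\,q\,I(A_i,V_i;E_i')}.
\end{align*}
Moreover,
\[
I(A_i,V_i;E_i')\le I(A,V,E,E'^{i-1};E_i')=I(A,V;E_i'|E'^{i-1}),
\]
and these terms sum to $I(A,V;E')$. A second use of Cauchy--Schwarz completes the proof.

\section{Proof of Theorem~\ref{thm:separation}}\label{app:separation}

For IF, let $A$ be uniform, let $L=X_2$ be uniform and independent of $A$, and take $V=Y'$. Then $\rho=0$, $J_1=3\ell/4$, and $J_2=\ell/2+2\ell-\ell=3\ell/2$. So \eqref{eq:lower} gives $C_{1,\text{IF}}\ge3\ell/4$.

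For DF, note that all three terminals observe the same $F$. The feedback of transmitter 1 is determined by its own inputs, by $F$, and by an erasure pattern that is independent of the messages and of the other two patterns. Fix this pattern and $M_2$ at values that do not increase the error probability. The result is an IF code in which $X_{1i}$ is a function of $(M,F^{i-1})$.

Given $(M,F^n)$, the inputs of transmitter 1 are known, so $Y^n$ depends only on the receiver's erasure pattern and is independent of $Y'^n$. Given $(M,F^{i-1})$, the symbol $F_i$ takes at most two values. Therefore
\[
I(Y'^n;Y^n|M)\le H(F^n|M)\le n.
\]
By \eqref{eq:conv}, $\frac1nI(M;Y^n)\le J_1$ for a distribution \eqref{eq:joint} with $I(V;Y'|X_1,X_2)\le1$.

It remains to bound $J_1$. Given $X_2$, the symbol $F$ takes at most two values, so $I(X_1;Y|X_2)\le\ell/2+1$. Write $Y'=(\hat A',F)$, let $E'$ be its erasure pattern, and put $\tilde V=(V,X_2,F)$. Then
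\begin{align*}
I(X_1;Y|V,X_2)-I(X_1;Y'|V,X_2)&=I(X_1;\hat A|\tilde V)-I(X_1;\hat A'|\tilde V)\\
&\le I(A;\hat A|\tilde V)-I(A;\hat A'|\tilde V).
\end{align*}
Since $E'$ is independent of the inputs,
\[
I(A,\tilde V;E')\le I(X_1,X_2,V;E')=I(V;Y'|X_1,X_2)\le1.
\]
By Lemma~\ref{lem:erasure} with $q=2$, the difference above is at most $\sqrt\ell$. Thus $J_1\le\ell/2+\sqrt\ell+1$, and Fano's inequality gives the bound on $C_{1,\text{DF}}$. Finally, $\ell/4>\sqrt\ell+1$ for $\ell\ge25$.

\end{document}
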